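# Memory Thresholds for Bandit Multiclass Classification with Public Prediction Rules and for Online Learning of Two Halfspaces

Claude

*Autonomous unpublished manuscript*

## 1. Bounded-Memory Updates and Mistake Bounds

A passive-aggressive learner carries $K$ weight vectors from one round to the next. With full feedback, this suffices for a mistake bound that is independent of the horizon. We ask how much must be carried under bandit feedback. For fixed $K\ge3$, in high dimension, and against an adversary who sees the current prediction rule, the answer is about $1/\gamma^2$ vectors, where $\gamma$ is the margin.

An *$S$-bit learner* has a state $s^t$ taking at most $2^S$ values, with $s^1$ fixed. In round $t$, the adversary fixes $(\mathbf x^t,y^t)\in\mathbb R^d\times[K]$ and shows $\mathbf x^t$. The learner predicts and updates as follows.

$$\tilde y^t\sim\pi_t(\cdot\mid s^t,\mathbf x^t),\qquad s^{t+1}\sim Q_t\big(\cdot\mid s^t,\mathbf x^t,\tilde y^t,\mathbb I_{\{\tilde y^t=y^t\}}\big).$$

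The kernels $\pi_t,Q_t$ are arbitrary and may depend on $K,d,\gamma,T$. Computation within a round is unrestricted. Let $M_T$ be the number of mistakes in $T$ rounds.

Examples are *$\gamma$-separable* if $\|\mathbf x^t\|\le1$ and there are vectors with $\sum_r\|\mathbf u_r\|^2\le1$ such that

$$\mathbf u_{y^t}\cdot\mathbf x^t\ge\mathbf u_r\cdot\mathbf x^t+\gamma,\qquad\forall t,\ \forall r\ne y^t.$$

An adversary is *rule-observing* if it sees the function $\mathbf x\mapsto\pi_t(\cdot\mid s^t,\mathbf x)$ before choosing the example. It sees neither the rest of the state nor the coming random prediction. This corresponds to the strong adaptive adversary of Peng and Zhang (2023).

If the state is determined by past examples, predictions and feedback, an ordinary adaptive adversary can compute the rule. This is the case for Banditron (Kakade et al. (2008)) and for EPABF and its variants (Arora and Manwani (2020)).

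In the *two-halfspace problem*, the examples are $\gamma$-separable with $K=3$, but classes 2 and 3 are merged. The learner predicts whether the class is 1 and receives the correct binary answer. The positive region is an intersection of two halfspaces.

Below, $C$ is a sufficiently large absolute constant and $c>0$ is a sufficiently small one.

**Theorem 1.** *Let $K\ge3$ and $L=\ln(KT)$. Suppose that*

$$CL\le\frac1{\gamma^2}\le\frac d{CL},\qquad S\le\frac d{C\gamma^2L}.\tag{1}$$

*For every $S$-bit bandit learner, some rule-observing adversary always produces $\gamma$-separable examples and forces*

$$\mathbb E[M_T]\ge c\min\Big(T,\frac{\sqrt{KT}}{\gamma}\Big).$$

*In the two-halfspace problem, under (1) with $K=3$, such an adversary forces $\mathbb E[M_T]\ge T/3$.*

**Theorem 2.** *Let $K\ge3$, $d\ge C$, $S\le cd^2$ and $T\le e^{cd}$. For every $S$-bit bandit learner, some rule-observing adversary always produces $\frac1{36d}$-separable examples and forces $\mathbb E[M_T]\ge\sqrt T/6$.*

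The next theorem needs no adaptivity, and the prediction rule may be secret.

**Theorem 3.** *Let $d\ge C$, $S\le cd^2$ and $T\le e^{cd}$. For every $S$-bit learner for the two-halfspace problem, there is a $\frac1{36d}$-separable distribution such that, on i.i.d. examples,*

$$\mathbb E[M_T]\ge\frac{T}{60}\,2^{-6S/d}.$$

*In particular, $o(d^2)$ bits of memory force $e^{\Omega(d)}$ mistakes at some horizon.*

The matching upper bounds come from known algorithms after rounding.

**Theorem 4.** *Let $\gamma\le1/2$. The following hold on $\gamma$-separable examples against rule-observing adversaries.*

*(a) A bandit learner with $O(Kd\log(1/\gamma))$ bits has $\mathbb E[M_T]\le4\sqrt{KT}/\gamma$.*

*(b) For every horizon, a deterministic bandit learner makes at most*

$$M=O\big(\min\{K\gamma^{-2}\log K,\ K^2d\log(1/\gamma)\}\big)$$

*mistakes using $O(M(d\log(1/\gamma)+\log K))$ bits. The same holds for the two-halfspace problem with $K=3$.*

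Thus, under (1), the minimax number of mistakes against rule-observing adversaries is $\Theta(\min(T,\sqrt{KT}/\gamma))$ whenever $S$ is large enough to run part (a). Banditron's rate is then optimal in $K$, $\gamma$ and $T$ together.

The theorems also locate the memory at which this rate can be beaten. Fix $K\ge3$, and take $\gamma$ small and $d\ge\gamma^{-3}$. Apply Theorem 1 with $T$ a large power of $1/\gamma$. Any guarantee $\mathrm{poly}(1/\gamma)\,T^{1/2-\epsilon}$ against these adversaries, with fixed $\epsilon>0$, then requires

$$S=\Omega\Big(\frac d{\gamma^2\log(1/\gamma)}\Big).$$

By Theorem 4(b), $O(d\gamma^{-2}\log(1/\gamma))$ bits already give $O(\gamma^{-2})$ mistakes. Likewise, the quadratic memory in Theorems 2 and 3 is optimal for fixed $K$ up to a factor $O(\log^2d)$. For $K=2$ the feedback reveals the label, so the Perceptron suffices.

**Earlier work.** Kakade et al. (2008) asked for efficient bandit learners with finite mistake bounds on separable data. Arora and Manwani (2020) keep only $K$ weight vectors and obtain bounds with no explicit horizon term. Those bounds concern an importance-weighted loss and are not finite mistake bounds.

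Beygelzimer et al. (2019) get finite bounds from $K$ weight vectors under one-versus-all separability. Under the separability used here, they store support vectors. Their $\sqrt T$ lower bound covers only learners that ignore their mistakes. Theorems 1 and 2 allow any use of the feedback.

For linear prediction, the quadratic memory bounds of Dagan et al. (2019) and Brown et al. (2022) concern short streams or weaken as the stream grows. For two halfspaces, Bun and Juvekar (2026) bound the dimension of linear embeddings. The superpolynomial hardness results of Tiegel (2024) need a growing number of halfspaces. Theorem 3 is unconditional, uses two halfspaces, and allows arbitrary hypotheses.

**Limits.** We prove nothing about running time. The bandit lower bounds do not cover prediction rules that stay hidden from the adversary. We do not determine how the memory threshold depends on $K$.

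## 2. Derivation of the Hard Configuration

We place class 1 on random points called *anchors*. A learner that accepts the anchors without storing them must accept a large set. That set passes close to some point of a second random family, called *centres*. The adversary can therefore keep presenting misclassified points near the centres. Random signs on the centres will keep all these points separable.

The first step is the counting argument for approximate membership (Carter et al. (1978)). The second is the concentration argument for adversarial examples (Mahloujifar et al. (2019)). Peng and Rubinstein (2023) also use a union bound over memory states against strong adaptive adversaries.

Let $D=d-1$ and $\mu=N(0,I_D/D)$. We use two standard facts.

- (Maurey (1991)) For measurable $A$ and $\delta>0$,
$$\mu(A)\,\mu\{\mathbf x:\operatorname{dist}(\mathbf x,A)\ge\delta\}\le e^{-D\delta^2/4}.\tag{2}$$
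- (Davidson and Szarek (2001)) A matrix with $m\le D$ independent columns from $\mu$ has all singular values within $\sqrt{m/D}+\delta$ of 1, except with probability $2e^{-D\delta^2/2}$.

Let $n$ be the largest even integer at most $1/(256\gamma^2)$. Set

$$B=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad\delta=\frac1{200\sqrt L},\qquad\Delta=D\delta^2.$$

For large $C$, Eq. (1) gives

$$n\ge\frac1{512\gamma^2},\qquad2n\le\Delta,\qquad L\le\frac\Delta{200},\qquad S\le\frac{n\Delta}{100}.\tag{3}$$

A point $\mathbf x\in\mathbb R^D$ is shown to the learner as $(\mathbf x,1)/2$. Let $e_t(s,\mathbf x)$ be the probability that state $s$ predicts a class other than 1 on this point in round $t$. Fix $\eta\in(0,1/2]$.

Name $2B$ of the other classes $(b,\pm)$, for $b\in[B]$. Let $\mathbf z_1,\dots,\mathbf z_n$ be the anchors and $\mathbf p_1,\dots,\mathbf p_n$ the centres. A *record* $\rho$ is a set $R\subseteq[n]$ with $|R|\le n/2$, together with a class $(b_j,\sigma_j)$ for each $j\in R$. Define

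$$\boldsymbol\psi_b=\sum_{j\in R:\,b_j=b}\sigma_j\mathbf p_j,\qquad F_\rho=\{\mathbf x:|\boldsymbol\psi_b\cdot\mathbf x|\le0.1,\ \forall b\in[B]\},$$

$$A(t,s,\rho)=\{\mathbf x\in F_\rho:e_t(s,\mathbf x)\le\eta\}.$$

**Lemma 1.** *The anchors and centres can be chosen so that the following hold.*

1. *The matrix of all $2n$ points has singular values in $[1-2\delta,1+2\delta]$. Its Gram matrix $G$ therefore satisfies $\|G-I\|\le5\delta$.*
2. *Every $F_\rho$ contains at least $n/2$ anchors.*
3. *If $A(t,s,\rho)$ contains at least $n/2$ anchors, then it contains a point within distance $\delta$ of some $\mathbf p_j$ with $j\notin R$.*

**Proof** Draw all $2n$ points independently from $\mu$. Since $2n\le D\delta^2$, item 1 fails with probability at most $2e^{-\Delta/2}$.

Given item 1, the block of $G$ between anchors and centres has norm at most $5\delta$. Hence

$$\sum_{i=1}^n\sum_{b=1}^B(\boldsymbol\psi_b\cdot\mathbf z_i)^2\le25\delta^2|R|.$$

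So at most $2500\delta^2n\le n/2$ anchors lie outside $F_\rho$. This gives item 2.

For item 3, fix $(t,s,\rho)$ and condition on the centres indexed by $R$. This determines $A=A(t,s,\rho)$, and the remaining points are still independent. We have two cases.

- **Case 1:** $\mu(A)\le e^{-\Delta/8}$. The probability that $A$ contains at least $n/2$ anchors is at most $2^ne^{-n\Delta/16}$.
- **Case 2:** $\mu(A)>e^{-\Delta/8}$. By Eq. (2), each centre outside $R$ is at distance at least $\delta$ from $A$ with probability at most $e^{-\Delta/8}$. This happens to all of them with probability at most $e^{-n\Delta/16}$.

There are at most $T2^SK^n$ triples. By Eq. (3), item 3 fails with probability at most

$$T2^S(2K)^ne^{-n\Delta/16}\le\exp\big(3nL+S-n\Delta/16\big)\le e^{-n\Delta/30}.$$

The two failure probabilities sum to less than 1. ■

## 3. Proof of Theorem 1: Margin-dependent bound

**Proof** Take $\eta=\min(1/2,\sqrt{Bn/T})$ and fix the points of Lemma 1. The adversary gives every centre an independent uniform class $(b_j,\sigma_j)\in[B]\times\{\pm1\}$. It starts with the empty record. In each round there are two cases.

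- **Case 1:** Some anchor $\mathbf z_i\in F_\rho$ has $e_t(s^t,\mathbf z_i)>\eta$. The adversary presents it with class 1.
- **Case 2:** There is no such anchor. By items 2 and 3 of Lemma 1, there are $j\notin R$ and $\mathbf x\in A(t,s^t,\rho)$ with $\|\mathbf x-\mathbf p_j\|\le\delta$. The adversary presents $\mathbf x$ with class $(b_j,\sigma_j)$. We call this a *probe* of $j$.

The choices of point and index are fixed functions of the round, the prediction rule and the record.

A probe of $j$ is a *hit* if the prediction is $(b_j,+)$ or $(b_j,-)$. After a hit, $j$ and its class enter the record. When $|R|=n/2$, the adversary *stops*: from then on it presents $\mathbf x=0$ with class 1. Rounds before stopping are *active*.

By the history we mean all states, points, probed indices, predictions, feedback and records so far. It depends on an unrecorded class only through the pairs already tried at that centre. This has two consequences.

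(i) Given the history and all the $b_i$, the unrecorded signs are independent and uniform.

(ii) Given the history and the current prediction, an unrecorded $b_j$ is uniform on the pairs not previously tried at $j$.

**Separability.** For the current point $\mathbf x$, let $J=[n]\setminus R$ in Case 1 and $J=[n]\setminus(R\cup\{j\})$ in Case 2. By item 1 of Lemma 1,

$$\Big(\sum_{i\in J}(\mathbf p_i\cdot\mathbf x)^2\Big)^{1/2}\le5\delta+(1+2\delta)\delta\le7\delta.$$

Consider the condition

$$\Big|\sum_{i\in J:\,b_i=b}\sigma_i\,\mathbf p_i\cdot\mathbf x\Big|\le0.1,\qquad\forall b\in[B].\tag{4}$$

By (i) and Hoeffding's inequality, Eq. (4) fails in some active round with probability at most

$$2BT\exp\Big(-\frac{0.01}{98\delta^2}\Big)\le KTe^{-4L}=(KT)^{-3}.\tag{5}$$

Put $\mathbf v_b=\sum_{i:\,b_i=b}\sigma_i\mathbf p_i$. Give class $(b,\pm)$ the score $\pm\mathbf v_b\cdot\mathbf x$, class 1 the score $0.45$, and any unused class the score 0. Suppose that Eq. (4) holds, and recall that $\mathbf x\in F_\rho$.

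- **Case 1:** We have $|\mathbf v_b\cdot\mathbf x|\le0.2$ for every $b$.
- **Case 2:** We have $\mathbf p_j\cdot\mathbf x\ge1-7\delta\ge0.9$. So $\sigma_j\mathbf v_{b_j}\cdot\mathbf x\ge0.7$, while $|\mathbf v_b\cdot\mathbf x|\le0.2$ for $b\ne b_j$.

In both cases the true class wins by at least $1/4$, and it also does so at $\mathbf x=0$.

The weight vectors $(\pm\mathbf v_b,0)$ and $(\mathbf 0,0.45)$ have total squared norm at most $2(1+5\delta)n+1\le4n$. Also $\|(\mathbf x,1)/2\|\le1$. After normalization, the margin is at least $1/(16\sqrt n)\ge\gamma$.

The actual adversary checks Eq. (4) before presenting each point, and stops if the check fails. Its examples are therefore always $\gamma$-separable. By Eq. (5), the check changes $\mathbb E[M_T]$ by at most $T(KT)^{-3}\le1/27$. We now count mistakes for the run without the check.

**Number of mistakes.** Let $a_i$ be the probability that the learner tries an $i$-th distinct pair at a given centre. By (ii), this attempt occurs and hits with probability $h_i=a_i/(B-i+1)$. Since $a_{i+1}\le a_i-h_i$, the sequence $h_i$ is nonincreasing. Chebyshev's sum inequality gives

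$$\sum_{i=1}^Ba_i=\sum_{i=1}^B(B-i+1)h_i\ge\frac B2\sum_{i=1}^Bh_i.$$

Let $P$ be the number of probes and $X$ the number of hits. On a probe, the learner predicts a class other than 1 with probability at most $\eta$. Summing over the centres, we get

$$\eta\,\mathbb E[P]\ge\frac B2\,\mathbb E[X].\tag{6}$$

Each probe is a mistake with conditional probability at least $1/2$. Each active round is a mistake with conditional probability at least $\eta$. We balance these costs as in apple tasting (Helmbold et al. (2000)).

- **Case 1:** $\Pr(X=n/2)\ge1/2$. By Eq. (6), $\mathbb E[M_T]\ge Bn/(16\eta)\ge\sqrt{BnT}/16$.
- **Case 2:** $\Pr(X=n/2)<1/2$. All $T$ rounds are active with probability at least $1/2$. So $\mathbb E[M_T]\ge\eta T/2$.

Either way, $\mathbb E[M_T]\ge\min(T,\sqrt{BnT})/16$. The minimum is at least 1, so subtracting $1/27$ leaves at least $\min(T,\sqrt{BnT})/40$. The bandit bound follows from $B\ge K/4$ and Eq. (3).

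For the two-halfspace problem, take $B=1$ and $\eta=1/2$. The feedback never depends on the signs, so the adversary keeps the record empty. Without the check, every round is a mistake with probability at least $1/2$. Hence $\mathbb E[M_T]\ge T/2-1/27\ge T/3$. ■

## 4. Derivation of the Periodic Construction

The union bound in Eq. (5) costs a factor $\log T$ in memory. At margin of order $1/d$, we avoid this loss by removing periodically spaced slabs from a Gaussian. The resulting distribution is a variant of continuous LWE (Bruna et al. (2021)). We use no computational assumption.

From here on, $n=\lfloor(d-1)/2\rfloor$ is large, $\kappa=1/1000$ and $\varepsilon=e^{-n/2}$. For small $c$, the assumptions of Theorems 2 and 3 give $S\le\kappa n^2$ and $T\le e^{\kappa n}$.

Let $\Phi$ be the standard Gaussian measure on $\mathbb R^{2n}$. Let $\mathcal B$ be the ball of radius $2\sqrt n$, so that $\Phi(\mathcal B)\ge1/2$. Write $\Phi_A$ for $\Phi$ conditioned on $A$. A point $\mathbf x\in\mathcal B$ is now shown as $(\mathbf x,\sqrt n)/(3\sqrt n)$. With $e_t$ as before and a fixed $\eta$, put

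$$A_{t,s}=\{\mathbf x\in\mathcal B:e_t(s,\mathbf x)\le\eta\},\qquad\alpha=\frac16\,2^{-2S/n}.$$

Draw $n$ anchors independently from $\Phi_{\mathcal B}$. Since $T2^S2^n\alpha^{n/2}=T(2/\sqrt6)^n<1$, we can fix them so that, for all $t$ and $s$,

$$A_{t,s}\text{ contains at least }n/2\text{ anchors}\ \Longrightarrow\ \Phi_{\mathcal B}(A_{t,s})\ge\alpha.\tag{7}$$

In that case $\Phi(A_{t,s})\ge\alpha/2\ge e^{-n/8}$.

Fix an $n$-dimensional subspace $E$ orthogonal to the anchors. Let $\mathbf u$ be a standard Gaussian vector in $E$. Define

$$g(z)=2\,\mathbb I_{\{\operatorname{dist}(z,\mathbb Z)\ge1/4\}},\qquad Z(A,\mathbf u)=\mathbb E_{\mathbf x\sim\Phi_A}[g(\mathbf u\cdot\mathbf x)].$$

Let $\Phi_{A,\mathbf u}$ have density $g(\mathbf u\cdot\mathbf x)/Z(A,\mathbf u)$ with respect to $\Phi_A$. If $Z(A,\mathbf u)=0$, let it equal $\Phi_A$.

Anchors get class 1. A point with $g(\mathbf u\cdot\mathbf x)>0$ gets class 2 or 3 according to the sign of $\mathbf u\cdot\mathbf x$. The scores $1/8$, $\mathbf u\cdot\mathbf x$ and $-\mathbf u\cdot\mathbf x$ separate these points by $1/8$, with score 0 for any further class.

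Except with probability $e^{-n/2}$, we have $\|\mathbf u\|\le2\sqrt n$. The weight vectors $(\mathbf 0,1/(8\sqrt n))$ and $(\pm\mathbf u,0)$ then have total squared norm at most $9n$. So the normalized margin is at least

$$\frac1{72n}\ge\frac1{36d}.\tag{8}$$

**Lemma 2.** *Let $0\le\psi\le e^{n/4}$ and $\mathbb E_\Phi[\psi]\le1$. Then*

$$\Pr_{\mathbf u}\Big(\big|\mathbb E_\Phi[\psi(\mathbf x)(g(\mathbf u\cdot\mathbf x)-1)]\big|>\varepsilon\Big)\le2e^{-n/4}.$$

**Proof** Average $\psi$ over $E^\perp$ and identify $E$ with $\mathbb R^n$. Let $\varphi$ be the Gaussian density. Suppose that the set $U$ on which the expectation exceeds $\varepsilon$ has probability at least $e^{-n/4}$.

Put $f_1=\varphi\,\mathbb I_U/\Pr(U)$ and $f_2=\varphi\psi$. Each integrates to at most 1 and is bounded by $e^{n/4}(2\pi)^{-n/2}\le e^{-2n/3}$. For an integer $j\ne0$, the Cauchy–Schwarz inequality and Plancherel's theorem give

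$$\Big|\iint f_1(\mathbf u)f_2(\mathbf x)e^{2\pi ij\,\mathbf u\cdot\mathbf x}\,d\mathbf x\,d\mathbf u\Big|\le|j|^{-n/2}\|f_1\|_2\|f_2\|_2\le|j|^{-n/2}e^{-2n/3}.$$

The square wave $g$ has mean 1 and Fourier coefficients of modulus at most 1. Its Fourier series converges boundedly almost everywhere. So the average of the expectation over $U$ is at most $4e^{-2n/3}<\varepsilon$, a contradiction. The same argument handles values below $-\varepsilon$. ■

Consider a chain with states $w_t\in W_t$ for $0\le t\le T$, where $|W_0|=1$ and $|W_t|\le e^{\kappa n^2}$. Each state $w$ has a set $A_w$ with $\Phi(A_w)\ge e^{-n/8}$. A step draws a point $\mathbf x$, and then draws the next state from a kernel $Q(\cdot\mid w,\mathbf x)$. The sets and the kernel do not depend on $\mathbf u$.

The *null chain* draws $\mathbf x\sim\Phi_{A_w}$. The *planted chain* draws $\mathbf x\sim\Phi_{A_w,\mathbf u}$.

The next lemma is a continuous version of the memory bounds of Raz (2017) and Garg et al. (2018), in which the sampling distribution may depend on the state. Their proofs use high moments of the posterior. We use a backward potential that plays the same role.

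**Lemma 3.** *For each state $w$, fix $U_w\subseteq E$ with $\Pr(\mathbf u\in U_w)\le2e^{-n/4}$. Call $w$ safe if $\mathbf u\notin U_w$ and $Z(A_w,\mathbf u)\ge1-\varepsilon$. With probability at least $1-e^{-n/8}$ over $\mathbf u$ and the planted chain, every visited state is safe.*

**Proof** Let $k=\lfloor n/12\rfloor$ and $\tau=e^{-2\kappa n^2}$. For $w\in W_a$ and $v\in W_b$ with $a\le b$, let $N(w,v)$ be the null probability of moving from $w$ to $v$. When $a<b$ and $N(w,v)>0$, define

$$r(w')=\frac{N(w',v)}{N(w,v)},\qquad h(\mathbf x)=\sum_{w'}Q(w'\mid w,\mathbf x)\,r(w')^{1-1/k}\,\mathbb I_{\{r(w')\le4^k\}}.$$

Write $\mathbb E_0$ for expectation over one null step from $w$. Then $\mathbb E_0[r]=1$, so $\mathbb E_0[h]\le1$.

Call $(w,v)$ *good* for $\mathbf u$ if $N(w,v)\ge\tau$, both states are safe and, when $a<b$,

$$\mathbb E_0[h(\mathbf x)g(\mathbf u\cdot\mathbf x)]\le\mathbb E_0[h]+\varepsilon.\tag{9}$$

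Since $4^k\le e^{n/8}$, Lemma 2 applies to $h\,\mathbb I_{A_w}/\Phi(A_w)$. It also applies to the densities of $\Phi_{A_w}$ and $\Phi_{A_v}$. So a fixed pair with $N(w,v)\ge\tau$ is good except with probability $10e^{-n/4}$ over $\mathbf u$.

In the null chain, the states are independent of $\mathbf u$. Also, $N(w_a,w_b)<\tau$ has probability at most $e^{\kappa n^2}\tau$. Hence

$$\Pr\nolimits_0\big((w_a,w_b)\text{ is not good}\big)\le e^{-\kappa n^2}+10e^{-n/4}.\tag{10}$$

Now fix a good pair with $a<b$. We bound $\mathbb E_0[g\,r^{1-1/k}]$ in two parts.

- **Case 1:** $r>4^k$. Here $g\,r^{1-1/k}\le r/2\le(1-1/k)r$.
- **Case 2:** $r\le4^k$. By Eq. (9), dropping $g$ from this part costs at most $\varepsilon$. Also $r^{1-1/k}\le(1-1/k)r+1/k$.

Adding the parts gives $\mathbb E_0[g\,r^{1-1/k}]\le1+\varepsilon$. Since $w$ is safe, one planted step from $w$ satisfies

$$\mathbb E_{\mathbf u}\big[N(w',v)^{1-1/k}\big]\le\frac{1+\varepsilon}{1-\varepsilon}N(w,v)^{1-1/k}\le\Big(1+\frac1T\Big)N(w,v)^{1-1/k}.\tag{11}$$

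Consider the planted probability of moving from $w\in W_a$ to $v\in W_b$ with $(w_i,v)$ good for all $a\le i<b$. Backward induction on $a$, using Eq. (11), bounds it by

$$(1+1/T)^{b-a}N(w,v)^{1-1/k}.$$

Let $\mathcal G_t$ be the event that all pairs $(w_a,w_b)$ with $a\le b\le t$ are good. Apply the last bound to the intervals $[0,a]$ and $[a,t]$. On $\mathcal G_t$, both null transition probabilities are at least $\tau$. So, for every $\mathbf u$,

$$\Pr\nolimits_{\mathbf u}(\mathcal G_t,\,w_a=w,\,w_t=v)\le H\Pr\nolimits_0(w_a=w,\,w_t=v),\qquad H=e\,\tau^{-2/k}\le e^{1+52\kappa n}.$$

On $\mathcal G_{t-1}$, the state $w_{t-1}$ is safe. The next planted step therefore has density at most $2/(1-\varepsilon)\le3$ with respect to the null step. This gives

$$\Pr\nolimits_{\mathbf u}(\mathcal G_{t-1},\,w_a=w,\,w_t=v)\le3H\Pr\nolimits_0(w_a=w,\,w_t=v),\qquad\forall a\le t,$$

where $\mathcal G_{-1}$ is the sure event.

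Sum this inequality over pairs that are not good, and average over $\mathbf u$. Then sum over $a$ and the first time $t$ at which such a pair appears. By Eq. (10),

$$\Pr(\mathcal G_T\text{ fails})\le3H(T+1)^2\big(e^{-\kappa n^2}+10e^{-n/4}\big)\le e^{-n/8}.$$

On $\mathcal G_T$, every visited state is safe. ■

## 5. Proof of Theorem 2: Exponential-horizon bound

**Proof** Take $\eta=1/(2\sqrt T)$ in Section 4. Stopping now means repeating one anchor with class 1. The adversary draws $\mathbf u$ and stops at once if $\|\mathbf u\|>2\sqrt n$. Otherwise, it proceeds as follows.

- **Case 1:** Some anchor is outside $A_{t,s^t}$. The adversary presents it with class 1.
- **Case 2:** All anchors are in $A=A_{t,s^t}$. If $Z(A,\mathbf u)<1-\varepsilon$, the adversary stops. Otherwise, it presents a probe $\mathbf x\sim\Phi_{A,\mathbf u}$ with its class. A prediction other than 1 is a hit, after which the adversary stops.

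The examples always have the margin in Eq. (8). If the adversary stops at once, this holds with $\mathbf u$ replaced by 0.

Form a chain from the learner's states and one absorbing state for a hit. In Case 1 and at the absorbing state, take $A_w=\mathcal B$ and let the kernel ignore the drawn point. In Case 2, take $A_w=A_{t,s^t}$, which is large enough by Eq. (7). Use $A_w=\mathcal B$ in the last layer.

On a probe that is not a hit, the feedback is always "wrong". So the kernel does not depend on $\mathbf u$. The real run agrees with the planted chain until the adversary stops.

Apply Lemma 3 with $U_w=\emptyset$. The adversary stops for a reason other than a hit with probability at most $e^{-n/2}+e^{-n/8}\le1/3$. We again have two cases.

- **Case 1:** All $T$ rounds are active with probability at least $1/3$. Each active round is a mistake with conditional probability at least $\eta$. So $\mathbb E[M_T]\ge\eta T/3=\sqrt T/6$.
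- **Case 2:** A hit occurs with probability at least $1/3$. The expected number of probes is then at least $1/(3\eta)$. Each is a mistake with conditional probability at least $1/2$. So $\mathbb E[M_T]\ge\sqrt T/3$. ■

## 6. Proof of Theorem 3: I.i.d. bound for two halfspaces

**Proof** Take $\eta=1/2$ in Section 4. With probability $1/2$, the distribution $\mathcal D_{\mathbf u}$ returns a uniformly chosen anchor, labelled positive. Otherwise, it returns $\mathbf x\sim\Phi_{\mathcal B,\mathbf u}$, labelled negative.

The learner's states form a planted chain with $A_w=\mathcal B$. With probability $1/2$, the kernel ignores the drawn point and supplies an anchor.

For state $s$ in round $t$, set

$$U_{t,s}=\{\mathbf u:Z(A_{t,s},\mathbf u)<1-\varepsilon\}$$

if $\Phi_{\mathcal B}(A_{t,s})\ge\alpha$, and $U_{t,s}=\emptyset$ otherwise. By Lemma 2, these sets satisfy the assumption of Lemma 3.

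Call $\mathbf u$ *admissible* if $\|\mathbf u\|\le2\sqrt n$ and $Z(\mathcal B,\mathbf u)>0$. Fix a round $t$. With probability at least $1-e^{-n/2}-e^{-n/8}\ge0.9$, the vector $\mathbf u$ is admissible and lies outside $U_{t,s^t}$. Condition on such a pair $(\mathbf u,s^t)$, and write $A=A_{t,s^t}$.

- **Case 1:** More than half of the anchors lie outside $A$. The probability of a mistake is at least $1/8$.
- **Case 2:** At least half of the anchors lie in $A$. By Eq. (7) and $Z(\mathcal B,\mathbf u)\le2$,
$$\Phi_{\mathcal B,\mathbf u}(A)=\Phi_{\mathcal B}(A)\frac{Z(A,\mathbf u)}{Z(\mathcal B,\mathbf u)}\ge\frac{\alpha(1-\varepsilon)}2.$$
The probability of a mistake is at least a quarter of this, and hence at least $\alpha/9$.

Summing over the rounds, we get $\mathbb E[M_T\,\mathbb I_{\{\mathbf u\text{ admissible}\}}]\ge T\alpha/10$. So some fixed admissible $\mathbf u$ has $\mathbb E[M_T]\ge T\alpha/10$. Its distribution has the margin in Eq. (8). Finally, $n\ge d/3$ gives $\alpha\ge2^{-6S/d}/6$. ■

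## 7. Proof of Theorem 4: Upper bounds

**Proof** Round each coordinate of each example toward zero, to a multiple of $\gamma/(8\sqrt d)$. Each example moves by at most $\gamma/8$ and stays in the unit ball. The margin stays at least $0.8\gamma$.

By comparing volumes, a ball of radius $R\ge1$ contains $(O(R)/\gamma)^d$ grid points. On examples of norm at most 1 and margin $\gamma'$, the multiclass Perceptron makes at most $2/\gamma'^2$ updates (Crammer and Singer (2003)). Here this is at most $m=4/\gamma^2$.

**(a)** We use Banditron's exploration (Kakade et al. (2008)). With probability $\beta$, predict a uniform class. Otherwise, predict the Perceptron's class. Update only when the prediction is correct and differs from the Perceptron's class.

Whenever the Perceptron is wrong, an update occurs with conditional probability $\beta/K$. So

$$\mathbb E[M_T]\le\beta T+\frac{Km}\beta.$$

If $T\ge Km$, take $\beta=\sqrt{Km/T}$. Otherwise, $M_T\le T$ already gives the bound. The $K$ weight vectors are grid points of norm at most $m$, so they need $O(Kd\log(1/\gamma))$ bits.

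**(b)** The first bound uses the reduction of Auer and Long (1999); see also Daniely and Helbertal (2013). Keep weighted copies of the Perceptron, starting from one copy of weight 1. Predict their weighted plurality class.

After a mistake, replace each copy that voted for the prediction by $K-1$ copies, one updated with each other class. Give each new copy a fraction $1/(2K)$ of the old weight.

Each mistake multiplies the total weight by at most $1-1/(2K)$. The copy that has always been updated with the true class keeps weight at least $(2K)^{-m}$. Hence there are at most $2Km\ln(2K)$ mistakes.

The second bound uses halving, as in Kakade et al. (2008). Take a $\gamma/2$-net of the unit ball of $\mathbb R^{Kd}$, of size at most $(5/\gamma)^{Kd}$. Since $\sqrt2\,\gamma/2<0.8\gamma$, some member classifies every rounded example correctly. Predict the plurality class of the surviving members. After a mistake, delete those that voted for it. There are at most $K^2d\ln(5/\gamma)$ mistakes.

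Both algorithms change only after mistakes. Each can therefore be recomputed from the list of rounded examples and predictions in those rounds. This list has the stated size.

For the two-halfspace problem, vote between class 1 and the merged class. After a mistake, split or delete the voters on the wrong side. The same counts apply. ■
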